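# Exact Consistency for Learning Augmented TCP Acknowledgement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bamas, Maggiori and Svensson obtained the same consistency-robustness trade-off for ski rental and for TCP acknowledgement, and proved it optimal for ski rental. We show that TCP acknowledgement behaves very differently. Their robustness bound diverges as consistency approaches 1, but a simple algorithm never pays more than the predicted schedule and is 3-robust. We prove that 3 is optimal, and that the optimal robustness at consistency $1+\varepsilon$ is $3-\Theta(\varepsilon^{1/3})$. We also show that their trade-off is optimal at exactly one point, the one at which the prediction is ignored.

## 1 Introduction

An online algorithm must commit to its decisions before it has seen the whole input. A learning augmented algorithm [11, 12] also receives a prediction. It should do about as well as the prediction and remain competitive when the prediction is bad. These goals usually conflict. For ski rental the conflict is understood exactly [1, 12, 14]: the optimal pairs of consistency and robustness are

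$$C_\lambda=\frac{\lambda}{1-e^{-\lambda}},\qquad R_\lambda=\frac{1}{1-e^{-\lambda}},\qquad 0<\lambda\le 1 .$$

Bamas, Maggiori and Svensson [1] achieved these pairs for TCP acknowledgement with their Primal-Dual Learning Augmented (PDLA) method. Without predictions the two problems have the same optimal ratios, $2$ for deterministic algorithms [6] and $\rho=e/(e-1)$ for randomized ones [10, 13]. One would therefore expect the ski rental lower bound to carry over. In this paper we show that it does not, and we prove the lower bounds that take its place.

**Earlier work on acknowledgements with predictions.** To our knowledge, $(C_\lambda,R_\lambda)$ is the best trade-off known against a predicted schedule. At consistency $1+\varepsilon$ it gives robustness about $1/(2\varepsilon)$. General methods for combining online algorithms [2, 5] also lose a term of order $1/\varepsilon$. Im, Moseley, Xu and Zhang [8] predict the arrivals instead of a schedule, and obtain near-optimal guarantees in terms of an error measure on arrivals. Harada, Kawase and Sumita [7] keep the ratio close to $2$ on every run, at the price of an additive regret that grows with the optimum. For the $k$-server problem, Chen, Liang, Wang and Xin [4] match *optimal* predictions exactly with bounded robustness. They also show that robustness must diverge there if one compares with *every* prediction, as we do here.

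**Preliminary notions.** An instance $\mathcal I$ is a finite nonempty set of packets with arrival times $t_j\ge0$, not necessarily distinct. An acknowledgement (ack) costs $1$ and serves all packets that have arrived, including those arriving at that moment. A packet pays its waiting time as latency. A schedule $X$ with $n_X$ acks thus costs $n_X+\mathrm{lat}(X)$, and $\mathrm{OPT}$ is the minimum of this cost.

We use the continuous-time model of [1]. The prediction $\mathcal A$ is a finite set of ack times, given to the algorithm as input. Its cost is $S(\mathcal A,\mathcal I)=n_{\mathcal A}+\mathrm{lat}(\mathcal A)$, which is infinite if it leaves a packet unserved. An algorithm is *$C$-consistent* and *$R$-robust* if, for all $\mathcal A$ and $\mathcal I$,

$$\mathbb E[\text{cost}]\le\min\{C\cdot S(\mathcal A,\mathcal I),\ R\cdot \mathrm{OPT}\}.$$

As in [1], there are no additive constants. The adversary is oblivious. Let $R^*(\varepsilon)$ be the infimum of the robustness of $(1+\varepsilon)$-consistent algorithms.

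**Our contributions.** We first prove that $R^*(0)=3$. For comparison, PDLA at robustness $3$ guarantees consistency $3\ln(3/2)\approx1.216$. We then prove that $R^*(\varepsilon)=3-\Theta(\varepsilon^{1/3})$ as $\varepsilon\to0$. Next we show that $(C_\lambda,R_\lambda)$ is optimal for $\lambda=1$ and can be improved in both coordinates for every $\lambda<1$. Finally, we consider a stricter benchmark, in which the prediction does not pay for acks that serve no packet. There the optimal robustness is $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. All lower bounds hold for randomized algorithms. The appendices contain complete proofs.

## 2 Exact consistency

Let $\mathrm{next}(t)$ be the first predicted time strictly after $t$, or $\infty$ if there is none. Let $P(t)$ be the set of packets pending in the algorithm, and put

$$u(t)=|P(t)|\cdot(\mathrm{next}(t)-t),\qquad\text{with } 0\cdot\infty=0 .$$

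This is the latency saved by acknowledging now rather than at the next predicted time. For an ack sent at time $t$, we evaluate $u(t)$ before the ack.

**Algorithm intuition.** Two deviations from the prediction are free whatever the future holds. An extra ack pays for itself when $u\ge1$. (This test is close to the notion of stability in [8].) A predicted ack can be skipped when $u\le1$. Algorithm 1 makes only such deviations, and it only needs to know the next predicted time.

> **Algorithm 1.**
>
> *Planned acks.* At each time $a\in\mathcal A$, send an ack if $\sum_{j\in P(a)}(\mathrm{next}(a)-t_j)\ge 2/3$.
>
> *Early acks.* At other times, a random clock runs whenever $u(t)\ge1$. While it runs, send an ack at Poisson rate $\frac32|P(t)|$.

**Theorem 1.** *Algorithm 1 pays at most $S(\mathcal A,\mathcal I)$ on every run, and at most $3\,\mathrm{OPT}$ in expectation. A deterministic variant is $1$-consistent and $(2+\sqrt2)$-robust.*

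*Proof sketch.* Consistency holds because every deviation is free. For robustness, consider the packets served by one ack of the optimum. All but two of our acks for them can be charged to their optimal latency. Their expected latency after the optimal ack is at most $1$. See Appendix A. ∎

**Theorem 2.** *For every $\varepsilon\ge0$, $R^*(\varepsilon)\ge3-11\varepsilon^{1/3}$. For $\varepsilon=0$ the bound holds even if the robustness guarantee may include an additive constant.*

*Proof sketch.* Predict acks at times $0$ and $1$. A large burst at time $0$ forces an immediate ack. A second burst arrives just afterwards, slightly too small to pay for an extra ack, so it must wait until time $1$. The algorithm pays nearly $3$ and the optimum nearly $1$. See Appendix C. ∎

## 3 Nearly exact consistency

The exponent in Theorem 2 is the right one.

**Algorithm intuition.** To gain about $y$ on the instance above, we serve the second burst early with probability about $y$. This is needed only when $u$ is within about $y$ of $1$, so it costs about $y^2$ in consistency. To recover that loss, we delay the first ack by latency $y$ with probability about $y^2$. The delay gains a constant whenever the second burst does arrive. It wastes only $y^3$ in expectation when it does not.

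> **Algorithm 2** (parameter $0\le y\le1/9$). Run Algorithm 1 with one addition.
>
> Suppose an ack at time $s$ serves a set $Q$. Let $t_0\notin\mathcal A$ be the first time after $s$, and before the next ack, with $u(t_0)\ge1-y$. If $t_0$ exists and $|Q|(t_0-s)\le y$, a *hot period* starts at $t_0$.
>
> The hot period ends at the next ack, or once the pending packets have accrued total latency $2y$ since $t_0$. The clock also runs throughout hot periods.

The *late schedule* simulates Algorithm 2 and postpones each of its acks. An ack at time $s$ serving $Q$ is moved to $t_0$ if it is followed by a hot period starting at $t_0$. Otherwise it is moved to $s+y/|Q|$. This can be done online, since $t_0\le s+y/|Q|$.

**Theorem 3.** *As $\varepsilon\to0$, $R^*(\varepsilon)=3-\Theta(\varepsilon^{1/3})$.*

*Proof sketch.* Algorithm 2 is $(3-y/4)$-robust. Relative to the prediction, it loses $O(y^2)$ per hot period, while the late schedule gains $\Omega(1)$. We run a robust version of the late schedule with probability $\Theta(y^2)$, and Algorithm 2 otherwise. See Appendix A. ∎

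## 4 The PDLA trade-off

Theorem 1 improves on PDLA for small $\lambda$. The next result covers the whole curve.

**Theorem 4.** *Every $\rho$-robust algorithm has consistency at least $\rho=C_1$. For every $\lambda\in(0,1)$, some algorithm has consistency strictly below $C_\lambda$ and robustness strictly below $R_\lambda$.*

*Proof sketch.* For the lower bound, a much larger burst restarts the problem, as in Seiden's construction [13]. A $\rho$-robust algorithm therefore has no slack to spend on the prediction. For $\lambda<1$, PDLA stays a constant below $R_\lambda\mathrm{OPT}$, and this constant pays for occasionally running a combining algorithm. See Appendices B and C. ∎

## 5 Free idle acknowledgements

Call a predicted ack *idle* if it serves no packet when the prediction is followed. Let $S^\circ(\mathcal A,\mathcal I)$ be the cost of the prediction without its idle acks. Against $S^\circ$, skipping an ack is no longer free, because the prediction may not pay for the next one.

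**Theorem 5.** *Let $L=\ln(1/\varepsilon)$. If consistency is measured against $S^\circ$, the optimal robustness at consistency $1+\varepsilon$ is $(1+o(1))L/\ln L$ as $\varepsilon\to0$. The lower bound also holds against $S$ for algorithms that learn each predicted ack only when it occurs.*

PDLA only consults past predicted acks. By the last statement, no algorithm of that kind can achieve Theorem 1.

*Proof sketch.* Free early acks reduce the latency to at most $\mathrm{OPT}$. We then skip closely spaced acks with a probability that starts at $\varepsilon$. Each successful skip finances an increase of this probability by a factor $L^{1-o(1)}$, and no faster growth is possible. Geometric reinvestment of slack also appears in [7, 9]. See Appendices B and C. ∎

## 6 Future Directions

We have determined both ends of the optimal trade-off and its order of decay near exact consistency. The curve in between remains open. So does the best robustness of a deterministic $1$-consistent algorithm, which our results place in $[3,2+\sqrt2]$.

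## A Missing proofs for exact and nearly exact consistency

We write $S=S(\mathcal A,\mathcal I)$ and analyze Algorithm 2. The case $y=0$ is Algorithm 1. During a hot period, $u(t)\ge u(t_0)-|P(t_0)|(t-t_0)\ge1-3y$. Hence

$$\text{the clock runs whenever } u\ge1,\text{ and only when } u\ge1-3y\ge2/3. \tag{1}$$

### A.1 Exact consistency

**Lemma 6 (Consistency).** *If $S<\infty$, every run costs at most $S-\sum_t(u(t)-1)$, where the sum is over the times of early acks.*

*Proof.* Let $\Phi$ be the cost paid so far plus $u$. It starts at $0$ and is constant between events. There are three kinds of events.

- An arrival at $t_j\notin\mathcal A$ raises $\Phi$ by $\mathrm{next}(t_j)-t_j$, which is the latency of $j$ under $\mathcal A$.
- As time approaches $a\in\mathcal A$, $u$ tends to $0$. The events at $a$, including arrivals, raise $\Phi$ by $1$ if an ack is sent, and by $u(a)<2/3$ otherwise. The prediction pays $1$.
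- An early ack at $t$ changes $\Phi$ by $1-u(t)$.

All remaining packets are served at the last predicted time, so $\Phi$ ends at the total cost. ∎

Fix an optimal schedule. A *group* is the set $B$ of packets served by one of its acks. Let $o$ be the time of that ack and $D=\sum_{j\in B}(o-t_j)$. Then $\mathrm{OPT}=\sum_B(1+D)$.

A *batch* is the set of packets served by one ack of the algorithm. Let $c(B)$ be the algorithm's latency on $B$ plus the number of batches whose first packet is in $B$. The algorithm's cost is $\sum_B c(B)$. The batches counted in $c(B)$ are of four types:

1. served after $o$;
2. served by a planned ack at a time $a\le o<\mathrm{next}(a)$;
3. served by an early ack at a time at most $o$;
4. served by a planned ack at a time $a$ with $\mathrm{next}(a)\le o$.

Batches of types 2, 3 and 4 are subsets of $B$. There is at most one batch of type 1 and at most one of type 2. Let $J\le2$ be their total number.

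Let $P$ be the pending set after all actions at time $o$, and let $u=|P|(\mathrm{next}(o)-o)$. Define the *overshoot* $Z=|P|(t'-o)$, where $t'$ is the time of the algorithm's next ack. If $P$ is empty, $Z=0$.

**Lemma 7 (Robustness).** $\mathbb E\,c(B)\le\mathbb E[J+Z]+\frac52D$.

*Proof.* The packets of $B$ accrue latency at most $D$ up to time $o$, and at most $Z$ afterwards. It remains to show that the expected number of batches of types 3 and 4 is at most $\frac32D$.

Let $D_1$ be the latency that packets of $B$ accrue up to time $o$ while the clock is running. Acks of type 3 occur at rate $\frac32|P(t)|$, at times when the clock runs and $P(t)\subseteq B$. Their expected number is therefore at most $\frac32\mathbb E D_1$.

Let $Q$ be a batch of type 4, served at time $a$. We claim that $\sum_{j\in Q}(o-t_j)$ exceeds the contribution of $Q$ to $D_1$ by at least $2/3$.

- If the clock never ran while packets of $Q$ were pending, this follows from the rule for planned acks and $\mathrm{next}(a)\le o$.
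- Otherwise, let $t$ be any time at which it did. By (1), $Q$ accrues latency at least $u(t)\ge2/3$ during $[t,a]$. Letting $t$ tend to the supremum of these times, we see that $Q$ accrues at least $2/3$ while the clock is stopped.

So there are at most $\frac32(D-D_1)$ batches of type 4. ∎

For $h\ge0$ define

$$\varphi(h)=\int_0^{1+h}e^{-\frac32\min\{x,h\}}\,dx=\frac23+\frac13e^{-3h/2},\qquad\varphi(\infty)=\frac23 .$$

This function is decreasing, with $\varphi(0)=1$ and $\varphi(y)\le1-y/4$ for $y\le 1/9$.

**Lemma 8.** *Condition on the run through time $o$. Then $Z\le\max\{u,2/3\}$ always, and $\mathbb E Z\le\varphi(u-1)$ if $u\ge1$. In particular, $\mathbb EZ\le1$.*

*Proof.* If $t'\le\mathrm{next}(o)$, then $Z\le u$. Otherwise let $a$ be the last predicted time before $t'$. It was skipped, so $Z\le\sum_{j\in P}(\mathrm{next}(a)-t_j)<2/3$.

Now let $u\ge1$. Until the next ack, the clock runs at all times $t$ with $|P|(t-o)\le u-1$. Hence $\Pr[Z>x]\le e^{-\frac32\min\{x,u-1\}}$. Integrating over $[0,u]$ gives the bound. ∎

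*Proof of Theorem 1.* In Algorithm 1 every early ack has $u(t)\ge1$, so Lemma 6 gives consistency. Lemmas 7 and 8 give $\mathbb E\,c(B)\le3+\frac52D$. Summing over groups gives robustness $3$.

For the deterministic variant, let $\theta=\sqrt2-1$. Replace the clock by the following rule: send an early ack as soon as $u(t)\ge1$ and the pending packets have accrued total latency at least $\theta$. Lemma 6 and the bound $Z\le\max\{u,2/3\}$ still hold.

Every batch of type 3 or 4 has optimal latency at least $\theta$, so there are at most $D/\theta$ of them. If $u>1+\theta$, the rule gives $Z\le\theta$. Otherwise $Z\le1+\theta$. Thus

$$c(B)\le3+\theta+(1+1/\theta)D=(2+\sqrt2)(1+D).\qquad∎$$

### A.2 Nearly exact consistency

**Lemma 9 (Robustness).** *Algorithm 2 is $(3-y/4)$-robust.*

*Proof.* It suffices to show that $\mathbb E\,c(B)\le3-y/4+\frac{11}4D$ for every group. If $D>y$, this follows from Lemmas 7 and 8.

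Let $D\le y$. Condition on the run through time $o$, which determines $J$. By Lemma 7 it suffices to show $J+\mathbb EZ\le3-y/4$. Lemma 8 gives this if $J\le1$, if $u\le1-y$, or if $u\ge1+y$.

In the remaining case, $J=2$ and $1-y<u<1+y$. Since $J=2$, both $P$ and the preceding batch $Q$ are subsets of $B$. Say $Q$ was served at time $s$. Since $u>1-y$, the time $t_0$ in Algorithm 2 exists and $t_0\le o$. Moreover $|Q|(t_0-s)\le D\le y$, so a hot period starts at $t_0$.

By time $o$ this period has used at most $D\le y$ of its latency allowance $2y$. Therefore $\Pr[Z>x]\le e^{-\frac32\min\{x,y\}}$. As $Z\le1+y$, we get $\mathbb EZ\le\varphi(y)\le1-y/4$. ∎

Let $c_2$ be the cost of Algorithm 2, and let $c_{\rm late}$ be the cost of the late schedule.

**Lemma 10 (Consistency).** *Let $S<\infty$, and let $H$ be the expected number of hot periods. Then*

$$\mathbb E c_2\le S+9y^2H,\qquad \mathbb E c_{\rm late}\le(1+3y)S+9y^2H-H/16 .$$

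*Proof.* Let $\Lambda=\sum_t(1-u(t))^+$, summed over early acks. By (1), only acks in hot periods contribute, each at most $3y$. Given the past, a hot period ends in an ack with probability at most $\frac32\cdot2y$. So $\mathbb E\Lambda\le9y^2H$, and Lemma 6 gives the first bound.

For a hot period starting at $t_0$, let $t'$ be the time of the next ack of Algorithm 2. Define its *gain* as

$$|P(t_0)|(t'-t_0)+\mathbf 1\{\text{the ack at }t'\text{ is early}\}\cdot(u(t')-1)^+ .$$

Let $G$ be the sum of the gains. Different hot periods concern different batches.

The late schedule sends no more acks than Algorithm 2 and adds latency at most $y$ per batch. It also serves $P(t_0)$ by time $t_0$ instead of $t'$. Together with Lemma 6, this gives

$$c_{\rm late}\le S+\Lambda-G+y\,c_2 .$$

Since $\mathbb Ec_2\le3\,\mathrm{OPT}\le3S$, it remains to show that each gain has conditional expectation at least $1/16$.

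Let $a=\mathrm{next}(t_0)$ and $t_1=t_0+(a-t_0)/7$. At a time $t\in[t_0,t_1]$ with $u(t)\le2$, the ack rate is at most $3/(a-t_1)$. So the probability that $t'\le t_1$ and $u(t')\le2$ is at most $3(t_1-t_0)/(a-t_1)=1/2$. Outside this event there are two cases.

- If $t'>t_1$, the first term of the gain is at least $(1-y)/7\ge1/8$.
- If $t'\le t_1$ and $u(t')>2$, the second term is at least $1$. ∎

*Proof of Theorem 3.* The lower bound is Theorem 2. For the upper bound, let $y$ be small, and put $g=144y^2$ and $\eta=1000y$. With probability $1-g$ run Algorithm 2. With probability $g$ run the algorithm of Lemma 12, applied to the late schedule with parameter $\eta$.

By Lemmas 9 and 12, and since $\mathrm{OPT}\ge1$, the robustness is at most

$$3-\frac y4+g\Big(6+\frac1{2\eta}\Big)=3-\frac y4+0.072y+O(y^2)\le3-\frac y8 .$$

For consistency, the terms in $H$ from Lemma 10 cancel, because $g/16=9y^2$. Also $\mathbb Ec_{\rm late}\le(1+y)\mathbb Ec_2\le4S$. The expected cost is therefore at most

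$$(1-g)\mathbb Ec_2+g(1+2\eta)\mathbb Ec_{\rm late}\le(1+3gy+8g\eta)S=(1+O(y^3))S .$$

Take $y$ to be a small constant times $\varepsilon^{1/3}$. ∎

## B Missing proofs for the PDLA trade-off and free idle acknowledgements

### B.1 The PDLA trade-off

We use the formulas for $C_\lambda$ and $R_\lambda$ for all $\lambda>0$. Note that $R_\lambda\ln\frac{R_\lambda}{R_\lambda-1}=C_\lambda$.

In continuous time, the algorithm of [1] is as follows. It maintains a total ack mass $x(t)$, with $x(0)=0$. A packet $j$ that has arrived is *active* while $x_j(t):=x(t)-x(t_j)<1$. Let $r_j(t)=R_\lambda$ if the prediction has already served $j$, and $r_j(t)=R_{1/\lambda}$ otherwise. The mass grows at rate

$$x'(t)=\sum_{j\text{ active}}\big(x_j(t)+r_j(t)-1\big).$$

The rounding of [3] draws $U$ uniformly from $[0,1]$ and sends an ack whenever $x$ crosses a point of $U+\mathbb Z$. An active packet is then pending with probability $1-x_j(t)$. So the expected cost grows at rate $\sum_{j\text{ active}}r_j(t)$.

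The first bound below is from [1]. The second refines their robustness bound.

**Lemma 11.** *For $0<\lambda\le1$, the expected cost of PDLA is at most $C_\lambda n_{\mathcal A}+R_{1/\lambda}\mathrm{lat}(\mathcal A)$. It is also at most $C_{1/\lambda}n_X+R_\lambda\mathrm{lat}(X)$ for every schedule $X$.*

*Proof.* Let $B$ be the packets that $X$ serves at a time $o$. Before $o$, each contributes at rate at most $R_\lambda$.

After $o$, put $z=x(t)-x(o)$. Active packets of $B$ satisfy $z\le x_j<1$. Suppose they all have $r_j\ge r>1$. Since $r/(z+r-1)$ decreases in $r$, their total contribution grows at rate at most $x'(t)\cdot r/(z+r-1)$. It is therefore at most

$$\int_0^1\frac{r\,dz}{z+r-1}=r\ln\frac r{r-1}.$$

Taking $r=R_{1/\lambda}$ gives the second bound. For $X=\mathcal A$, the rate before $o$ is $R_{1/\lambda}$ and we may take $r=R_\lambda$. This gives the first. ∎

*Proof of Theorem 4, upper bound.* Let $\lambda<1$. By Lemma 13, $R_{1/\lambda}<C_\lambda$ and $\Delta:=R_\lambda-C_{1/\lambda}>0$. By Lemma 11, PDLA is $C_\lambda$-consistent and has expected cost at most $R_\lambda\mathrm{OPT}-\Delta$.

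Choose $\eta\in(0,1]$ with $1+2\eta<C_\lambda$ and $(1+2\eta)\rho<R_\lambda$. Choose $\mu>0$ with $\mu(1+\frac1{2\eta})\le(1-\mu)\Delta$. With probability $\mu$ run the algorithm of Lemma 12 applied to $\mathcal A$, and otherwise run PDLA.

The additive terms sum to at most $0$. The consistency is $(1-\mu)C_\lambda+\mu(1+2\eta)<C_\lambda$, and the robustness is $(1-\mu)R_\lambda+\mu(1+2\eta)\rho<R_\lambda$. ∎

### B.2 Free idle acknowledgements

*Proof of Theorem 5, upper bound.* Let $X$ be the online schedule that sends an ack whenever it has pending packets and either $t\in\mathcal A$ or $u(t)\ge1$. It sends no ack at an idle predicted time, so the proof of Lemma 6 shows that it costs at most $S^\circ$. Its overshoot on each group is at most $u<1$, so $\mathrm{lat}(X)\le\mathrm{OPT}$.

We now reduce the number of acks. Let $0<\delta\le1/4$ and $K=1/(2\delta)$. A *window* opens at the first arrival that is not in an earlier window. It closes at the time $\tau$ when $\sum_j(\tau-t_j)=\delta$, where the sum is over the packets that arrived in it. Windows are disjoint closed intervals. The optimum pays at least $\delta$ in each, so their number satisfies $N\le\mathrm{OPT}/\delta$.

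The algorithm keeps a number $q$, initially $\varepsilon$. It copies the acks of $X$, except in windows containing several of them, say $b_0<\dots<b_m$ with $m\ge1$. In such a window it does the following.

- It draws $U$ uniformly from $[0,1]$.
- It copies $b_0$. For $i\ge1$, it skips $b_i$ if $U<p_i:=\min\{1,K^{i-1}q\}$.
- If it skipped any ack, it sends one at $\tau$.
- It replaces $q$ by $q'=p_m/2$.

*Consistency.* The packets affected by a skip arrived after $b_0$, so their extra latency is at most $\delta$ in total. The expected extra cost of the window is thus at most

$$(1+\delta)p_m-\sum_{i=1}^m p_i=\delta p_m-\sum_{i=1}^{m-1}p_i\le2\delta(q-q').$$

The inequality is an equality for $m=1$. For $m\ge2$ it follows from $2\delta p_m\le p_{m-1}$. Summing over windows, the extra cost is at most $2\delta\varepsilon\le\varepsilon S^\circ$.

*Robustness.* Suppose $m'$ of the $p_i$ in a window are below $1$. Then $2q'\ge K^{m'-1}q$, so $m'\le2+\log_K(q'/q)$. These numbers sum to at most $2N+L/\ln K$.

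Each window accounts for at most three other acks: the first ack of $X$ in it, the ack at $\tau$, and one ack of $X$ after it and before any further window. The total latency is at most $\mathrm{OPT}+\delta N$. The robustness is therefore at most $L/\ln K+6/\delta+1$. Take $\delta=(\ln L)^2/L$. ∎

## C Optimality bounds

*Proof of Theorem 2.* We use packets with rational weights, where a packet of weight $w$ accrues latency at rate $w$. To return to unit packets, take a common denominator $d$, divide all times by $d$, and replace weight $w$ by $dw$ packets.

Consider a $(1+\varepsilon)$-consistent, $R$-robust algorithm. Fix a rational $y\in(0,1)$ and an integer $M\ge2$. Put $t=y/M$ and $v=(1-y)(1-t)$. The prediction is $\{0,1\}$, and there are three instances.

- $\mathcal I_0$ has weight $M$ at time $0$ and weight $M$ at time $1$.
- $\mathcal I_1$ has weight $M$ at time $0$ and weight $1-y$ at time $t$.
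- $\mathcal I_2$ is $\mathcal I_1$ together with weight $M$ at time $1$.

All three agree before time $t$, and the last two agree before time $1$. The table gives lower bounds on the algorithm's cost on the last two.

| Event | Probability | Cost on $\mathcal I_1$ | Cost on $\mathcal I_2$ |
|---|---|---|---|
| no ack in $[0,t)$ | $g$ | $1$ | $1$ |
| acks in both $[0,t)$ and $[t,1)$ | $f$ | $2$ | $3$ |
| an ack in $[0,t)$, none in $[t,1)$ | $1-f-g$ | $2+v$ | $2+v$ |

On $\mathcal I_0$ the prediction pays $2$. The algorithm always pays at least $2$, and it pays at least $2+y$ if it sends no ack in $[0,t)$. Hence $gy\le2\varepsilon$.

On $\mathcal I_2$ the prediction pays $2+v$. Hence $(1-v)f-(1+v)g\le3\varepsilon$, and so $yf\le3\varepsilon+2g$. Together these bounds give $f+2g\le11\varepsilon/y^2$.

On $\mathcal I_1$, a single ack at time $t$ costs $1+y$. Therefore

$$R(1+y)\ge2+v-f-2g\ge2+v-11\varepsilon/y^2 .$$

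Letting $M\to\infty$ gives $R\ge3-4y-11\varepsilon/y^2$. For $\varepsilon<1/8$, let $y\to2\varepsilon^{1/3}$ to obtain the theorem. For larger $\varepsilon$ it is trivial.

Finally, let $\varepsilon=0$ and $y\le1/2$. All the costs above are then paid during $[0,3)$, because a packet pending throughout $[1,3)$ costs at least as much as an ack. Place $k$ copies of the construction at times $0,3,6,\dots$, with the corresponding $2k$ predicted acks.

Suppose that on $i<k$ initial copies of $\mathcal I_1$, the expected cost before time $3i$ is at least $i(2+v)$. This is what the prediction has paid. Continue with $\mathcal I_0$ or $\mathcal I_2$, and fill the remaining positions with $\mathcal I_0$. Each of those remaining copies costs the algorithm at least as much as the prediction. Exact consistency then forces $g=f=0$ in copy $i+1$, so $\mathcal I_1$ costs at least $2+v$ there too.

By induction, $k$ copies of $\mathcal I_1$ cost at least $k(2+v)$, while $\mathrm{OPT}\le k(1+y)$. Letting $k\to\infty$ removes any additive constant. ∎

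*Proof of Theorem 4, lower bound.* Call $\sigma$ *admissible* if some online algorithm has expected cost at most $\sigma+\rho(\mathrm{OPT}-1)$ on every instance with a packet at time $0$. The value $\rho$ is admissible. Let $\sigma^*\in[1,\rho]$ be the infimum of the admissible values.

Fix an admissible $\sigma$ and its algorithm. Let $T$ be the time of its first ack when a single packet arrives, at time $0$. Put $m(t)=\mathbb E\min\{T,t\}$. Its expected cost before time $t$ is at least $c(t):=\Pr[T<t]+m(t)$.

Fix $t>0$ and a positive integer $M$. Given an instance $\mathcal I$ with a packet at time $0$, form $\mathcal I'$ as follows. It has one packet at time $0$, and $M$ packets at time $t+t_j/M$ for each packet $j$ of $\mathcal I$. An optimal schedule for $\mathcal I$ sends its first ack by time $1$, since otherwise an ack at time $0$ would improve it. Hence $\mathrm{OPT}(\mathcal I')\le\mathrm{OPT}(\mathcal I)+t+1/M$.

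Simulating the algorithm on $\mathcal I'$, and rescaling its acks from time $t$ on, gives an online algorithm for $\mathcal I$. Its expected cost is smaller by at least $c(t)$. So $\sigma+\rho(t+1/M)-c(t)$ is admissible. Letting $M\to\infty$,

$$c(t)\le\rho t+\sigma-\sigma^*\qquad\text{for all }t>0 .$$

Since $m'(t)=1-\Pr[T<t]$ almost everywhere, this reads $m'-m\ge1-\rho t-(\sigma-\sigma^*)$. Multiplying by $e^{-t}$ and integrating over $[0,1]$ gives

$$1+\mathbb ET\ge1+m(1)\ge\rho-(e-1)(\sigma-\sigma^*). \tag{2}$$

The single-packet instance shows that $\sigma\ge1+\mathbb ET$. Letting $\sigma\to\sigma^*$ in (2) therefore gives $\sigma^*=\rho$.

Now take any $\rho$-robust algorithm and fix the prediction $\{0\}$. Inequality (2) applies with $\sigma=\sigma^*$. So the algorithm pays at least $\rho$ on the single packet, while the prediction pays $1$. ∎

*Proof of Theorem 5, lower bound.* Let $n=\lfloor(L-\ln L)/\ln(1+L)\rfloor$. Put $a_0=0$ and $a_{i+1}=a_i+2^{-i}/L$. For $0\le i<n$, a burst of $2^i$ packets arrives at time $a_i$. The prediction is $\{a_0,\dots,a_{n-1}\}$. Let $g_i$ be the probability that the algorithm sends no ack in $[a_i,a_{i+1})$.

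Truncate the instance after burst $k<n$. This does not change $g_0,\dots,g_k$, and the truncated instance has $S^\circ=k+1$. The algorithm needs an ack at or after $a_k$, and burst $k$ has expected latency at least $g_k/L$. Consistency gives

$$\sum_{i<k}(1-g_i)+1+g_k/L\le(1+\varepsilon)(k+1).$$

With $s_k=\varepsilon n+\sum_{i<k}g_i$, this implies $s_{k+1}\le(1+L)s_k$. Hence $s_n\le\varepsilon n(1+L)^n\le n/L\le1$ for small $\varepsilon$.

On the full instance the algorithm therefore sends at least $n-1$ acks in expectation. A single ack at $a_{n-1}$ costs at most $1+2n/L$. The ratio is $(1-o(1))L/\ln L$.

If predicted acks are revealed only when they occur, truncate the prediction together with the instance. Then $S=k+1$, and the same argument applies. ∎

## D Technical lemmas

The first lemma is a version of the combining results in [2, 5]. We prove the form that we use.

**Lemma 12.** *For every online algorithm $X$, possibly randomized, and every $\eta\in(0,1]$, some online algorithm has expected cost at most*

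$$\min\Big\{(1+2\eta)\,\mathbb E[\mathrm{cost}(X)],\ \ (1+2\eta)\rho\,\mathrm{OPT}+1+\frac1{2\eta}\Big\}.$$

*Proof.* Condition on the random choices of $X$, and let $\alpha(t)$ be its cost up to time $t$. Let $Y$ be PDLA with $\lambda=1$, and let $\beta(t)$ be its expected cost up to time $t$. The function $\beta$ is continuous and piecewise linear. By Lemma 11, $\beta(\infty)\le\rho\,\mathrm{OPT}$.

Start with $p=0$. Between acks of $X$, let $dp=\eta(d\alpha-d\beta)$, clipped so that $p$ stays in $[0,1]$. Just before each ack of $X$, replace $p$ by $\min\{1,p+\eta\}$.

Draw $U$ uniformly from $[0,1]$, independently of $Y$. Follow $Y$ while $U<p$ and follow $X$ otherwise, sending an ack at every switch. Our pending set is always contained in that of the algorithm being followed. So the expected cost is at most

$$\int(1-p)\,d\alpha+\int p\,d\beta+V,$$

where $V$ is the total variation of $p$, and $p$ takes its updated value at jumps.

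The quantity $p^2/(2\eta)$ increases by at most $p\,(d\alpha-d\beta)$. The quantity $(1-p)^2/(2\eta)$ decreases by at least $(1-p)(d\alpha-d\beta)$. Both statements are equalities during unclipped motion, and remain valid under clipping and at jumps. Hence

$$\int p\,(d\beta-d\alpha)\le0,\qquad\int(1-p)(d\alpha-d\beta)\le\frac1{2\eta}.$$

In total, $p$ rises by at most $\eta\alpha(\infty)$ and falls by at most $\eta\beta(\infty)$. Thus $V\le\min\{2\eta\alpha(\infty),\,1+2\eta\beta(\infty)\}$, and both bounds follow. ∎

The last lemma is a strict form of an inequality used in [1].

**Lemma 13.** *For $0<\lambda<1$ we have $R_{1/\lambda}<C_\lambda$. Equivalently, $C_{1/\lambda}<R_\lambda$.*

*Proof.* Both inequalities say that $F(\lambda)=\lambda-\lambda e^{-1/\lambda}-1+e^{-\lambda}$ is positive. We have $F(0^+)=F'(0^+)=F(1)=0$.

The second derivative $F''(\lambda)=e^{-\lambda}-\lambda^{-3}e^{-1/\lambda}$ has the sign of $h(\lambda)=1/\lambda-\lambda+3\ln\lambda$. Since $h'(\lambda)=-(\lambda^2-3\lambda+1)/\lambda^2$, the function $h$ first decreases from $+\infty$ and then increases to $h(1)=0$.

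So $F$ is strictly convex on some interval $(0,\lambda_0]$ and concave on $[\lambda_0,1]$. Convexity makes it positive on $(0,\lambda_0]$, and concavity keeps it positive on $[\lambda_0,1)$. ∎
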